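\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pn}{P^{[n]}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Influence Thresholds\\ for the Uniform Wisdom of Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
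\maketitle

\begin{abstract}
A crowd of $n$ individuals starts from independent, unbiased, unit-variance Gaussian estimates of a parameter and revises them by French-DeGroot averaging with a fixed stochastic matrix. Bullo, Fagnani and Franci call the crowd uniformly wise if, as $n\to\infty$, its average opinion is accurate at all times simultaneously. Their sufficient condition for this property involves the mixing time, which admits no bound in terms of $n$.

We determine how small individual influence must be to guarantee uniform wisdom on an arbitrary network. If no initial opinion ever has weight above $\alpha$ in the average, then the expected largest error over all times is at most $(2\cdot3^{-3/4}+o(1))\sqrt{\alpha}\,(n\log n)^{1/4}$. This is sharp, including the constant, for $1/n\ll\alpha\ll\sqrt{(\log n)/n}$. A cap $\alpha$ on influence guarantees uniform wisdom exactly when $\alpha\sqrt{n\log n}\to0$. If all self-weights are at least $a\le1/2$, the factor $\sqrt{n\log n}$ becomes $\min\{\log(n/a),\sqrt{n\log n}\}$. Uniform wisdom has a polynomial-time characterization for primitive matrices whose self-weights are at least inverse polynomial, but has none for general primitive matrices unless $\mathsf{P}=\mathsf{NP}$. The main tool is a periodicity theorem that is uniform in the entries: every stochastic matrix $P$ has a period $q$, at most the largest order of a permutation of $n$ letters, such that the whole sequence $I,P^q,P^{2q},\dots$ has length polynomial in $n$.
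\end{abstract}

\section{Introduction}

\textit{Problem description and motivation.}
The average of many independent estimates is accurate. Once the individuals talk to each other, their average opinion becomes a weighted average of the initial estimates, with weights that change from one round of discussion to the next. At any prescribed round, the accuracy of the crowd is governed by the largest of these weights. A discussion, however, need not end at a prescribed round. It may be stopped by someone who watches the opinions and waits for a convenient moment. To be safe against every way of stopping, the crowd has to be accurate at all times simultaneously. This is the notion of \emph{uniform wisdom} introduced by Bullo, Fagnani and Franci~\cite{BFF}.

The guiding principle of na\"ive learning is that a crowd is wise when nobody is too influential. We ask what ``too influential'' means for uniform wisdom when nothing is known about the network. The difficulty is that the time horizon is infinite, and that a network of a given size can evolve on many time scales, each of them arbitrarily long.

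\medskip
\textit{Literature review.}
The averaging model is due to French~\cite{French} and DeGroot~\cite{DeGroot}. Golub and Jackson~\cite{GJ} proved that its consensus value is asymptotically correct exactly when the largest eigenvector centrality vanishes. Bullo, Fagnani and Franci~\cite{BFF} gave analogous criteria for one step and for any fixed number of steps. Of their four notions of wisdom, the uniform one is the only one that they do not characterize. They prove it when the largest influence multiplied by the mixing time tends to zero, and they remark that vanishing influence alone is not enough. Later work has studied when influence improves the final estimate~\cite{TWB} and how to make the learning rule robust~\cite{AAAP}. We know of no earlier sharp criterion for uniform wisdom on general networks.

Our methods have precedents in three other areas. Norris, Peres and Zhai~\cite{NPZ} bound hitting-time probabilities of a Markov chain without reference to its entries. In automata theory, Milani and Pighizzini~\cite{MP} bound the eventual period of a unary probabilistic automaton with an isolated cut-point, essentially by the largest order of a permutation, and show that the transient cannot be bounded in terms of the number of states. Theirs is the closest result to our periodicity theorem, which has to control the transient as well. Cycles of coprime lengths, and the encoding of assignments by residues, are classical devices in that field~\cite{Chrobak,SM}. Finally, Blaschke products and the Wiener algebra were used to estimate functions of power-bounded matrices by Nikolski~\cite{Nikolski} and, for Markov chains, by Szehr, Reeb and Wolf~\cite{SRW}. Our Lemma~\ref{lem:variation} follows that approach.

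\medskip
\textit{Contributions.}
We work with independent Gaussian errors and a time-invariant influence matrix, as in~\cite{BFF}, and obtain four results.

First, we bound the expected largest error of the crowd in terms of only its size $n$ and its peak influence $\alpha$. The bound holds for every stochastic matrix. It is asymptotically attained, constant included, when $1/n\ll\alpha\ll\sqrt{(\log n)/n}$. In the extremal networks, one third of the population passes opinions around rings of prime lengths and the other two thirds listen.

Second, we find exactly which caps on influence guarantee uniform wisdom. The threshold is $1/\sqrt{n\log n}$ over all networks. It is $1/\log n$ over reversible networks, and also over networks with self-weights at least $n^{-c}$, for any fixed $c>0$. We give the threshold for every intermediate level of self-weight. Thus a very small amount of self-confidence allows a crowd to tolerate much more influential members.

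Third, we show that the powers of any $n\times n$ stochastic matrix are, up to a polynomial factor, no harder to cover than the powers of the worst permutation matrix. This is the source of the general upper bound, and it needs no irreducibility, reversibility or lower bound on the entries.

Fourth, we ask whether uniform wisdom of an individual sequence of primitive matrices is equivalent to the vanishing of an efficiently computable index, as one-time wisdom and wisdom are. The answer is yes when self-weights are at least $n^{-c}$, and no in general unless $\mathsf{P}=\mathsf{NP}$.

\medskip
\textit{Paper organization.}
Section~\ref{sec:main} states the error bound and the thresholds. Section~\ref{sec:examples} constructs the extremal networks. Section~\ref{sec:period} proves the periodicity theorem, and Section~\ref{sec:proofs} combines these ingredients. Section~\ref{sec:index} treats computable characterizations and Section~\ref{sec:conclusions} concludes.

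\subsection{Notation and preliminary concepts}
Throughout, $n\ge3$, logarithms are natural, and $C$ is an absolute constant whose value may change. We write $\one$ for the column vector of ones and $e_i$ for the $i$th coordinate \emph{row} vector. We set $e_S=\sum_{i\in S}e_i$ and $u=\frac1n\one^\top$. \emph{Landau's function} $g(n)$ is the largest least common multiple of positive integers with sum $n$, that is, the largest order of a permutation of $n$ letters. It is nondecreasing, and $\log g(n)\sim\sqrt{n\log n}$~\cite{Landau}.

\textit{Stochastic matrices.}
Stochastic means row-stochastic. We use the norm $\|A\|=\max_i\sum_j|A_{ij}|$, so that $\|yA\|_1\le\|y\|_1\|A\|$ for row vectors $y$, and stochastic matrices have norm one. The diagonal entries of a stochastic matrix are its \emph{self-weights}. The matrix is \emph{reversible} if it equals $\diag(W\one)^{-1}W$ for a symmetric nonnegative $W$.

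\textit{Nets and lengths.}
Distances are measured by $\|\cdot\|_1$ for row vectors and by $\|\cdot\|$ for matrices. A \emph{$\delta$-net} of a set is a subset within distance $\delta$ of every element. The \emph{length} of a sequence is the sum of the distances between consecutive terms. A sequence of length $V$ has a $\delta$-net with at most $1+V/\delta$ points: select the first term, and then every term that is farther than $\delta$ from the last one selected.

\textit{Gaussian maxima.}
Let $Z_1,\dots,Z_N$ be centered and jointly Gaussian. We use two standard estimates, the second of which follows from the Sudakov-Fernique inequality~\cite{BLM}:
\begin{align}
\EE\max_i|Z_i|&\le\sqrt{2v\log(2N)} &&\text{if }\EE Z_i^2\le v\text{ for all }i,\label{eq:G1}\\
\EE\max_iZ_i&\ge(1-o(1))\sqrt{2v\log N} &&\text{if }\EE(Z_i-Z_j)^2\ge2v\text{ for all }i\ne j.\label{eq:G2}
\end{align}
The $o(1)$ term depends only on $N$ and vanishes as $N\to\infty$.

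\section{Uniform wisdom in sequences of stochastic matrices: definitions and main results}
\label{sec:main}

Opinions evolve according to
\[
x(k+1)=Px(k),\qquad x(0)=\mu\one+\xi,
\]
where $P$ is an $n\times n$ stochastic matrix, $\mu$ is the unknown parameter, and $\xi$ is a standard Gaussian vector. A common variance $\sigma^2$ would multiply all errors by $\sigma$. With $\chi(k)=uP^k$, the error of the average opinion is $\ave(x(k))-\mu=\chi(k)\xi$.

\begin{definition}[Peak influence and worst-time error]
The \emph{peak influence} and the \emph{worst-time error} of $P$ are
\[
\alpha(P)=\sup_{k\ge0}\|\chi(k)\|_\infty\in[1/n,1],\qquad
\Err(P)=\EE\sup_{k\ge0}|\chi(k)\xi|.
\]
As in~\cite{BFF}, a sequence $\{\Pn\}$ of $n\times n$ stochastic matrices is \emph{pre-uniformly wise} if $\alpha(\Pn)\to0$, and \emph{uniformly wise} if $\sup_k|\chi^{[n]}(k)\xi^{[n]}|\to0$ in probability.
\end{definition}

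\begin{lemma}[Uniform wisdom in expectation]\label{lem:mean}
A sequence $\{\Pn\}$ is uniformly wise if and only if $\Err(\Pn)\to0$.
\end{lemma}

\begin{proof}
Sufficiency follows from Markov's inequality. Conversely, $\sup_k|\chi(k)\xi|$ is a $1$-Lipschitz function of $\xi$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality~\cite{BLM}. If these suprema tend to zero in probability, then their means are bounded by Chebyshev's inequality. They are therefore bounded in $L^2$, hence uniformly integrable, and their means tend to zero.
\end{proof}

Our main result is the following.

\begin{theorem}[The worst-time error of a general influence system]\label{thm:main}
Let $\kappa=2\cdot3^{-3/4}\approx0.877$.
\begin{enumerate}
\item\label{main:upper} There is a sequence $\varepsilon_n\to0$ such that every $n\times n$ stochastic matrix $P$ satisfies
\[
\Err(P)\le(\kappa+\varepsilon_n)\sqrt{\alpha(P)}\,(n\log n)^{1/4}.
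\]
\item\label{main:lower} If $n\alpha_n\to\infty$ and $\alpha_n\sqrt{n/\log n}\to0$, then for all large $n$ there is a stochastic matrix $\Pn$ with positive entries such that $\alpha(\Pn)\le\alpha_n$ and
\[
\Err(\Pn)\ge(\kappa-o(1))\sqrt{\alpha_n}\,(n\log n)^{1/4}.
\]
\end{enumerate}
\end{theorem}

For instance, take $\alpha_n=n^{-1/2}$. At every deterministic time the error has standard deviation at most $n^{-1/4}$, and yet the worst-time error can diverge like $\kappa(\log n)^{1/4}$.

The next result turns this bound into a threshold and shows how self-weights move it.

\begin{theorem}[Influence thresholds for uniform wisdom]\label{thm:threshold}
Let $\alpha_n\in[1/n,1]$ and $a_n\in[0,1/2]$, and define
\[
H_n=\min\big\{\log(n/a_n),\ \sqrt{n\log n}\big\},
\]
with $\log(n/0)=\infty$. Let $\mathcal C_n$ be the class of $n\times n$ stochastic matrices whose self-weights are all at least $a_n$. Then $\Err(P)\le C\sqrt{\alpha(P)H_n}$ for all $P\in\mathcal C_n$, and the following statements are equivalent:
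\begin{enumerate}
\item\label{thr:a} $\alpha_nH_n\to0$;
\item\label{thr:b} every sequence of primitive matrices $\Pn\in\mathcal C_n$ with $\alpha(\Pn)\le\alpha_n$ is uniformly wise.
\end{enumerate}
The same conclusions hold, with $H_n=\log n$, if $\mathcal C_n$ is the class of reversible $n\times n$ matrices.
\end{theorem}

Theorem~\ref{thm:threshold} concerns guarantees over a class. A particular sequence may be uniformly wise above the threshold, and we return to individual sequences in Section~\ref{sec:index}. Both theorems are proved in Section~\ref{sec:proofs}.

\begin{remark}[Time invariance is essential]
Let $4$ divide $n$ and allow the weights to vary in time. Let half of the individuals keep their initial opinions. In each round, choose $n/4$ of them and have each copied by two members of the other half. No influence ever exceeds $3/n$. If the choice runs through all subsets, however, it eventually selects the $n/4$ largest opinions of the first half, and the error is then of order one.
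\end{remark}

\section{Crowds that are pre-uniformly wise but not uniformly wise}
\label{sec:examples}

This section provides the two families of networks behind the lower bounds.

\begin{example}[Rings of prime lengths with followers]\label{ex:rings}
For each $n$, take a number $\alpha$ and a set $\mathcal P$ of $m$ primes, with least element $p_*$ and product $q$. Put $\phi=1-\frac1n\sum_{p\in\mathcal P}p$. Assume that, as $n\to\infty$,
\begin{equation}\label{eq:ringcond}
\phi\ge1/2,\qquad m\alpha\to0,\qquad mp_*\alpha\to\infty.
\end{equation}
For large $n$ we construct a stochastic matrix $Q$ such that
\begin{equation}\label{eq:ringbound}
\alpha(Q)\le\alpha,\qquad
\EE\max_{1\le k\le q}uQ^k\xi\ge(1-o(1))\sqrt{2\alpha\phi\,m\log p_*}.
\end{equation}

Since $mp_*\le n$, we have $n\alpha\to\infty$. Set $b=\lfloor n\alpha\rfloor-1$ and $s=\lfloor\phi n/(mb)\rfloor$. Then $b\sim n\alpha$, $s\sim\phi/(m\alpha)\to\infty$, and $s/p_*\to0$.

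We first choose sets that are almost disjoint from their translates. Fix $\rho\in(0,1/3)$. We claim that, for large $n$, each $p\in\mathcal P$ admits a set $A_p\subset\Z_p$ with
\begin{equation}\label{eq:overlap}
|A_p|=s,\qquad |A_p\cap(A_p+r)|\le3\rho s\quad\text{for all }r\ne0.
\end{equation}
Draw an $s$-subset $A$ uniformly and let $h=\lceil\rho s\rceil$. For $r\ne0$, the pairs $\{j,j+r\}$ are the edges of a $p$-cycle. If $|A\cap(A+r)|\ge2h$, then $A$ spans a union of paths with at least $2h$ edges, and hence spans $h$ disjoint edges. This event has probability at most
\[
\binom ph\Big(\frac sp\Big)^{2h}\le\Big(\frac{\mathrm e s}{\rho p}\Big)^{\rho s}<\frac1p .
\]
To see the last inequality for large $n$, note that if $s\le\sqrt p$ then the base is at most $p^{-1/3}$ and $\rho s>3$. If $s>\sqrt p$, then the base is at most $1/\mathrm e$ and $\rho s>\log p$. A union bound over $r$ proves~\eqref{eq:overlap}. We may therefore let $\rho=\rho_n$ tend to zero slowly enough that~\eqref{eq:overlap} still holds.

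For each $p\in\mathcal P$, create a ring of individuals $(p,j)$, $j\in\Z_p$, in which $(p,j)$ gives weight one to $(p,j+1)$. Each $(p,j)$ with $j\in A_p$ also has $b$ \emph{followers}, who give it weight one. The remaining individuals have self-weight one. If $R$ is the set of individuals who are not followers, then
\[
uQ^k=\frac1ne_R+\frac bn\sum_{p\in\mathcal P}e_{\{p\}\times(A_p+k-1)},\qquad k\ge1.
\]
Hence $\alpha(Q)\le(b+1)/n\le\alpha$. Let $Z_{p,r}=\sum_{j\in A_p+r}\xi_{(p,j)}$. By the Chinese remainder theorem, every combination of rotations of the rings occurs at some time $1\le k\le q$. By~\eqref{eq:overlap}, $\EE(Z_{p,r}-Z_{p,r'})^2\ge2s(1-3\rho)$ for $r\ne r'$. So~\eqref{eq:G2} gives
\[
\EE\max_{1\le k\le q}uQ^k\xi=\frac bn\sum_{p\in\mathcal P}\EE\max_rZ_{p,r}
\ge(1-o(1))\,\alpha m\sqrt{2s\log p_*}.
\]
Substituting $s\sim\phi/(m\alpha)$ proves~\eqref{eq:ringbound}.\hfill$\square$
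\end{example}

The matrix $Q$ is not primitive. The following perturbation repairs this and also adds self-weights.

\begin{lemma}[Positive perturbations]\label{lem:perturb}
Let $Q$ be stochastic, let $a\in[0,1/2]$, and let $q$ be a positive integer. Put $\gamma=1/(nq)$ and
\[
P=aI+(1-a)\big((1-\gamma)Q+\gamma\one u\big).
\]
Then $P$ has positive entries, $\alpha(P)\le\alpha(Q)$, and
\[
\EE\max_{0\le k\le q}|uQ^k\xi|-2\Big(aq+\frac1n\Big)\sqrt{2\log(2n)}\ \le\ \Err(P)\ \le\ \Err(Q).
\]
\end{lemma}

\begin{proof}
The convex hull of $\{uQ^k\}_{k\ge0}$ contains $u$ and is invariant under right multiplication by $I$, $Q$ and $\one u$. It therefore contains every $uP^k$, which gives both upper bounds. For the lower bound, use $\|P^k-Q^k\|\le k\|P-Q\|\le2k(a+\gamma)$ and $\EE\|\xi\|_\infty\le\sqrt{2\log(2n)}$.
\end{proof}

\begin{example}[A reversible ladder with separated time scales]\label{ex:ladder}
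Let $\alpha\asymp1/\log n$, $s=\lceil1/\alpha\rceil$ and $L=\lfloor n/(2s)\rfloor$. Divide the population into groups $V_1,\dots,V_L$ of size $s$ and a group $V_0$ of size at least $n/2$. Let $M\ge4$ be an integer. An individual of $V_\ell$ spreads weight $M^{-2\ell-1}$ evenly over $V_{\ell+1}$ if $\ell<L$, spreads weight $M^{-2L-1}$ evenly over $V_{\ell-1}$ if $\ell>0$, and keeps the rest as self-weight.

The resulting matrix $P$ is primitive and has self-weights at least $1/2$. It is reversible, because the detailed balance equations can be solved group by group along the ladder. By symmetry $\chi(k)$ is constant on each group, so $\alpha(P)\le1/s\le\alpha$ for large $n$.

Fix $n$ and $1\le\ell\le L$, and run the Markov chain $P$ for $M^{2\ell}$ steps. With probability tending to one as $M\to\infty$, it makes no downward move and no upward move from a group of index at least $\ell$. The waiting time for an upward move from a lower group has mean at most $M^{2\ell-1}$. Therefore
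\[
\chi(M^{2\ell})\longrightarrow\frac{w_\ell}{s}\,e_{V_\ell}+\frac1n\sum_{j>\ell}e_{V_j},
\qquad w_\ell=\frac1n\sum_{j\le\ell}|V_j|\ge\frac12.
\]
For $\ell<\ell'$, the two limits differ by at least $1/(2s)$ at each point of $V_\ell$. For large $M$, the $L$ vectors $\chi(M^{2\ell})$ thus have pairwise squared Euclidean distances at least $1/(5s)$. Since $\log L\sim\log n$, inequality~\eqref{eq:G2} gives
\[
\Err(P)\ge(1-o(1))\sqrt{\alpha(\log n)/5},
\]
which is bounded away from zero.\hfill$\square$
\end{example}

\section{Approximate periodicity of general stochastic matrices}
\label{sec:period}

By Perron-Frobenius theory, $P^{qk}$ converges as $k\to\infty$ when $q$ is the least common multiple of the periods of the recurrent classes. This does not limit what happens before convergence. The matrices of Lemma~\ref{lem:perturb}, for example, are aperiodic but imitate a periodic matrix for a very long time. We show that a suitable choice of $q$ controls the entire evolution.

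\begin{theorem}[Periodicity uniform in the entries]\label{thm:period}
For every $n\times n$ stochastic matrix $P$, there are a nonempty set $S\subseteq\{1,\dots,n\}$ and a positive integer $q\le g(|S|)$ such that
\begin{enumerate}
\item\label{per:length} $\displaystyle\sum_{k\ge0}\big\|P^{q(k+1)}-P^{qk}\big\|\le960\,n^{16}$, and
\item\label{per:S} the set $\{\frac1ne_SP^k\}_{k\ge0}$ has a $(7/n)$-net with at most $5n^{12}$ points.
\end{enumerate}
\end{theorem}

We have not optimized the exponents. Statement~\ref{per:S} says that a long period has a price: it occupies many individuals, whose combined contribution to $\chi(k)$ stays near polynomially many vectors. This trade-off produces the constant $\kappa$. Applying statement~\ref{per:length} to each residue class modulo $q$ gives the following.

\begin{corollary}[Covering the powers of a stochastic matrix]\label{cor:cover}
For every $\delta>0$, the set $\{P^k\}_{k\ge0}$ has a $\delta$-net with at most $q(1+960n^{16}/\delta)$ points, where $q\le g(n)$ is as in Theorem~\ref{thm:period}.
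\end{corollary}

A permutation matrix of maximal order needs $g(n)$ points when $\delta<2$, so the factor $g(n)$ cannot be removed.

The proof of Theorem~\ref{thm:period} uses three lemmas. The first two concern the \emph{Stolz regions}
\[
\Omega_K=\{z\in\mathbb C:\ |1-z|\le K(1-|z|)\},\qquad K\ge1.
\]
Apart from the point $1$, each region lies in the open unit disc.

\begin{lemma}[Variation of a bounded recurrence]\label{lem:variation}
Let $(f(k))_{k\ge0}$ be a complex sequence with $|f(k)|\le1$. Suppose that it satisfies the linear recurrence with characteristic polynomial $\prod_{j=1}^d(z-\lambda_j)$, where $d\ge1$ and all $\lambda_j\in\Omega_K$. Then
\[
\sum_{k\ge0}|f(k+1)-f(k)|\le60\,d^2K.
\]
\end{lemma}

\begin{proof}
For $|z|<1$, let $G(z)=(1-z)\sum_kf(k)z^k$, so that
\begin{equation}\label{eq:Gbound}
|G(z)|\le|1-z|/(1-|z|).
\end{equation}
By the recurrence, $G(z)\prod_j(1-\lambda_jz)$ is a polynomial of degree at most $d$. By~\eqref{eq:Gbound}, $G$ has no pole at $1$ and $|G(1)|\le1$. With $J=\{j:\lambda_j\ne1\}$, we can therefore write
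\[
G(z)=\frac{N(z)}{\prod_{j\in J}(1-\lambda_jz)},\quad\deg N\le|J|,
\qquad\text{and define}\qquad
\widetilde G(z)=\frac{N(z)}{\prod_{j\in J}(z-\bar\lambda_j)}.
\]
On the unit circle, $|G|=|\widetilde G|$. The function $\widetilde G$ is holomorphic at infinity, and its poles lie in the open subset $U=\{z:|1-z|<9dK(1-|z|)\}$ of the unit disc.

Take $z\in\partial U\setminus\{1\}$ and $j\in J$. Put $x=1-|z|$, $y=1-|\lambda_j|$ and $D=|z-\bar\lambda_j|$. Then $y\le x+D$, and
\[
9dKx=|1-z|\le D+Ky\le2KD+Kx.
\]
Hence $x\le D/(4d)$ and $y\le5D/4$, which yields
\[
\Big|\frac{1-\lambda_jz}{z-\bar\lambda_j}\Big|^2
=1+\frac{(1-|z|^2)(1-|\lambda_j|^2)}{D^2}\le1+\frac{4xy}{D^2}\le1+\frac5{4d}.
\]
Together with~\eqref{eq:Gbound}, this gives $|\widetilde G|\le9dK\mathrm e^{5/8}\le18dK$ on $\partial U$. By the maximum principle on the Riemann sphere, the same bound holds everywhere outside $U$. In particular, $|G|\le18dK$ on the unit circle.

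Spijker's lemma~\cite{Spijker} states that a quotient $G$ of polynomials of degree at most $d$, with no poles on the unit circle, satisfies
\[
\int_{|z|=1}|G'(z)|\,|dz|\le2\pi d\max_{|z|=1}|G(z)|.
\]
Hardy's inequality~\cite{Duren} states that $\sum_k|h_k|/(k+1)\le\frac12\int_{|z|=1}|h(z)|\,|dz|$ for $h(z)=\sum_kh_kz^k$ holomorphic on the closed disc. We apply it to
\[
G'(z)=\sum_{k\ge0}(k+1)\big(f(k+1)-f(k)\big)z^k
\]
and obtain the bound $18\pi d^2K\le60d^2K$.
\end{proof}

\begin{lemma}[Eigenvalues in Stolz regions]\label{lem:stolz}
Let $\lambda$ be an eigenvalue of an $n\times n$ stochastic matrix $P$.
\begin{enumerate}
\item\label{st:power} If $z\in\Omega_K$, then $z^k\in\Omega_K$ for all $k\ge1$.
\item\label{st:near} If $|1-\lambda|\le2/n$, then $\lambda\in\Omega_n$.
\item\label{st:lazy} If all self-weights of $P$ are at least $a>0$, then $\lambda\in\Omega_{n/a}$.
\end{enumerate}
\end{lemma}

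\begin{proof}
Statement~\ref{st:power} follows from $|1-z^k|\le|1-z|\sum_{j<k}|z|^j\le K(1-|z|^k)$.

The Dmitriev-Dynkin inequality~\cite{DD,KS} states that $\re\lambda+|\im\lambda|\tan(\pi/n)\le1$. With $w=1-\lambda$, it gives $\re w\ge|w|\sin(\pi/n)\ge2|w|/n$. Moreover,
\[
2(1-|\lambda|)\ge1-|\lambda|^2=2\re w-|w|^2.
\]
If $|w|\le2/n$, the right-hand side is at least $2|w|/n$, which proves~\ref{st:near}. In case~\ref{st:lazy}, we have $|\lambda-a|\le\|P-aI\|=1-a$, that is, $|w|^2\le2(1-a)\re w$. The right-hand side is then at least $2a\re w\ge4a|w|/n$.
\end{proof}

The third lemma finds the period. We cannot read it from the graph of $P$, which ignores the sizes of the weights. We use instead a graph that records when two individuals hold nearly the same late opinions, with a delay of one step.

\begin{lemma}[Disjoint approximate cycles]\label{lem:cycles}
Let $P$ be an $n\times n$ stochastic matrix, $\eta=n^{-5}$ and $T=4n^{12}$. There are a nonempty set $S$ and positive integers $\ell_1,\dots,\ell_m$ with sum $|S|$ such that
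\begin{enumerate}
\item\label{cy:inv} $\|e_SP^{T+1}-e_SP^T\|_1\le n\eta$, and
\item\label{cy:root} every eigenvalue $\lambda$ of $P$ with $|\lambda|^T\ge1/2$ satisfies $|1-\lambda^{\ell_c}|\le16n\eta$ for some $c\in\{1,\dots,m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the directed graph on $\{1,\dots,n\}$, with loops allowed, that has an arc $i\to j$ when
\[
\|(e_iP-e_j)P^T\|_1\le\eta.
\]
Choose a maximal family of vertex-disjoint directed cycles of $\Gamma$. Let $\ell_1,\dots,\ell_m$ be their lengths and $S$ their union. Every cycle of $\Gamma$ then meets $S$. Summing over the arcs of the chosen cycles proves~\ref{cy:inv}.

Now let $Pv=\lambda v$, with $|\lambda|^T\ge1/2$ and $\|v\|_\infty=|v_{i_0}|=1$. Since $(e_iP-e_j)P^Tv=\lambda^T(\lambda v_i-v_j)$, we have
\begin{equation}\label{eq:arc}
|v_j-\lambda v_i|\le2\eta\qquad\text{for every arc }i\to j\text{ of }\Gamma.
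\end{equation}
We look for a vertex of $S$ at which $v$ is not small.

Let $(X_t)$ be the Markov chain with transition matrix $P$ started at $i_0$. The probability vectors $Y_t=e_{X_t}P^{T-t}$, $0\le t\le T$, form a martingale. By orthogonality of its increments,
\[
\sum_{t<T}\EE\|Y_{t+1}-Y_t\|_2^2\le\EE\|Y_T\|_2^2=1.
\]
Call step $t<T$ \emph{bad} if $X_t\to X_{t+1}$ is not an arc of $\Gamma$. At a bad step,
\[
\sqrt n\,\|Y_{t+1}-Y_t\|_2\ge\|(e_{X_t}P-e_{X_{t+1}})P^{T-t-1}\|_1
\ge\|(e_{X_t}P-e_{X_{t+1}})P^{T}\|_1>\eta.
\]
The expected number of bad steps is thus at most $n/\eta^2=n^{11}$. Divide the $T$ steps into $4n^{11}$ blocks of $n$ consecutive steps. Some block, say the one from time $t$ to time $t+n$, contains a bad step with probability at most $1/4$. On the other hand, $\EE|v_{X_{t+n}}|\ge|\lambda|^{t+n}\ge1/2$, so $|v_{X_{t+n}}|\ge1/4$ with probability at least $1/3$.

It follows that $\Gamma$ has a walk with $n$ arcs that ends at a vertex where $|v|\ge1/4$. Going backward along this walk with~\eqref{eq:arc}, all its vertices have $|v|\ge1/4-2n\eta\ge1/8$. The walk repeats a vertex, so it contains a cycle, and hence a vertex $i\in S$. Suppose that $i$ lies on the chosen cycle of length $\ell_c$. Applying~\eqref{eq:arc} around that cycle gives $|v_i-\lambda^{\ell_c}v_i|\le2\ell_c\eta$. Since $|v_i|\ge1/8$, statement~\ref{cy:root} follows. The case $\lambda=1$ shows that $S$ is nonempty.
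\end{proof}

We can now prove the periodicity theorem.

\begin{proof}[Proof of Theorem~\ref{thm:period}]
Take $S$, $\eta$, $T$ and $\ell_1,\dots,\ell_m$ from Lemma~\ref{lem:cycles}, and let $q$ be the least common multiple of the $\ell_c$. Then $q\le g(|S|)$.

For statement~\ref{per:length}, we show that every eigenvalue $\lambda^q$ of $P^q$ lies in $\Omega_{4T}$. If $|\lambda|^T\ge1/2$, then $|1-\lambda^{\ell_c}|\le16n^{-4}\le2/n$ for some $c$. Lemma~\ref{lem:stolz}\ref{st:near}, applied to $P^{\ell_c}$, gives $\lambda^{\ell_c}\in\Omega_n$. If $|\lambda|^T<1/2$, then $1-|\lambda|\ge1/(2T)$, and so $\lambda\in\Omega_{4T}$. In both cases $\lambda^q\in\Omega_{4T}$ by Lemma~\ref{lem:stolz}\ref{st:power}.

By the Cayley-Hamilton theorem, Lemma~\ref{lem:variation} applies to each sequence $k\mapsto(P^{qk})_{ij}$ with $d=n$ and $K=16n^{12}$. Summing over the $n^2$ entries proves~\ref{per:length}.

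For statement~\ref{per:S}, let $\nu=\frac1ne_SP^T$, so that $\|\nu\|_1\le1$ and $\|\nu P-\nu\|_1\le\eta$. We remove the oscillating modes from $\nu$ by a small correction. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $P$ with $|1-\lambda|>2/n$, listed with algebraic multiplicity. Define
\[
h(z)=n^{-3}\sum_{t=0}^{n^3-1}z^t,\qquad B_j=h(P)-h(\lambda_j)I,\qquad
\tilde\nu=\nu B_1\cdots B_r.
\]
We have $|h(\lambda_j)|\le2/(n^3|1-\lambda_j|)\le n^{-2}$ and $\|\nu h(P)-\nu\|_1\le n^3\eta=n^{-2}$. Thus $\|B_j\|\le1+n^{-2}$ and $\|\nu B_j-\nu\|_1\le2n^{-2}$. Telescoping,
\begin{equation}\label{eq:correction}
\|\tilde\nu-\nu\|_1\le\sum_{j=1}^r\|(\nu B_j-\nu)B_{j+1}\cdots B_r\|_1
\le\frac2n(1+n^{-2})^n\le\frac3n.
\end{equation}

The polynomial $h(z)-h(\lambda_j)$ is divisible by $z-\lambda_j$. By the Cayley-Hamilton theorem, the sequence $\tilde\nu P^k$ therefore satisfies the recurrence whose roots are the remaining eigenvalues of $P$. These lie in $\Omega_n$ by Lemma~\ref{lem:stolz}\ref{st:near}. Since $\|\tilde\nu P^k\|_1\le2$, Lemma~\ref{lem:variation} applied to each coordinate shows that the sequence has length at most $120n^4$. It thus has a $(1/n)$-net with at most $1+120n^5$ points.

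By~\eqref{eq:correction}, $\|\tilde\nu P^k-\nu P^k\|_1\le3/n$ for all $k$. The same times therefore give a $(7/n)$-net of $\{\nu P^k\}_{k\ge0}$. Adding the vectors $\frac1ne_SP^k$ with $k<T$, we obtain a net with at most $T+1+120n^5\le5n^{12}$ points.
\end{proof}

\begin{remark}[Unary probabilistic automata]
The terms of the series in Theorem~\ref{thm:period}\ref{per:length} are nonincreasing. Hence $\|P^{t+q}-P^t\|\le960n^{16}/(k+1)$ for all $t\ge qk$. Consider an $n$-state probabilistic automaton over one letter whose acceptance probabilities stay at distance at least $\delta$ from its cut-point. Its language is $q$-periodic from word length $q\lceil960n^{16}/\delta\rceil$ onward. It therefore has an equivalent deterministic automaton with $O(g(n)n^{16}/\delta)$ states in total. This complements the bound on the cyclic part in~\cite{MP}.
\end{remark}

\section{Sharp sufficient conditions for uniform wisdom}
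\label{sec:proofs}

To prove the theorems of Section~\ref{sec:main}, we convert nets into error bounds.

\begin{lemma}[From nets to errors]\label{lem:net}
Let $\alpha\ge1/n$, and let $\mathcal Y$ be a set of nonnegative row vectors with entries at most $\alpha$ and sums at most $w\le1$. If $\mathcal Y$ has a $(7/n)$-net with $N$ points, then
\[
\EE\sup_{y\in\mathcal Y}|y\xi|\le\sqrt{2\alpha w\log N}+C\sqrt\alpha.
\]
\end{lemma}

\begin{proof}
Every $y\in\mathcal Y$ has $\|y\|_2^2\le\alpha w$. Replacing $y$ by a nearest point of the net changes $y\xi$ by at most $7\|\xi\|_\infty/n$. By~\eqref{eq:G1}, the expectation is at most $\sqrt{2\alpha w\log(2N)}+7\sqrt{2\log(2n)}/n$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For statement~\ref{main:upper}, take $S$ and $q$ from Theorem~\ref{thm:period}, and write $\alpha=\alpha(P)$ and $\theta=|S|/n$. Decompose
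\[
\chi(k)=\tfrac1ne_SP^k+\tfrac1ne_{S^c}P^k.
\]
Both summands are nonnegative, so both have entries at most $\alpha$. The first ranges over a set with a $(7/n)$-net of at most $5n^{12}$ points. The second has sum $1-\theta$ and, by Corollary~\ref{cor:cover}, ranges over a set with a $(1/n)$-net of at most $q(1+960n^{17})$ points. Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:tradeoff}
\Err(P)\le\sqrt{2\alpha(1-\theta)\log q}+C\sqrt{\alpha\log n}.
\end{equation}
By Landau's theorem, for each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
\[
\log q\le\log g(\theta n)\le(1+\varepsilon)\sqrt{\theta n\log n}+C_\varepsilon.
\]
The function $2(1-\theta)\sqrt\theta$ attains its maximum on $[0,1]$ at $\theta=1/3$, where it equals $4/(3\sqrt3)=\kappa^2$. Substituting in~\eqref{eq:tradeoff} proves~\ref{main:upper}.

For statement~\ref{main:lower}, put
\[
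y=\sqrt{(n\log n)/3},\qquad\beta=\max\{1/\log n,\ (n\alpha_n)^{-1/2}\},
\]
and let $\mathcal P$ be the set of primes in $[\beta y,y]$. Since $\beta\to0$, the prime number theorem gives
\[
m\sim\frac y{\log y},\qquad\sum_{p\in\mathcal P}p\sim\frac{y^2}{2\log y}\sim\frac n3,\qquad\log p_*\sim\log y.
\]
Thus $\phi\to2/3$ and $m\alpha_n\asymp\alpha_n\sqrt{n/\log n}\to0$. Also $mp_*\alpha_n\ge m\beta y\alpha_n\asymp\beta n\alpha_n\to\infty$. So~\eqref{eq:ringcond} holds with $\alpha=\alpha_n$, and the lower bound in~\eqref{eq:ringbound} is
\[
(1-o(1))\sqrt{\tfrac43\alpha_ny}=(\kappa-o(1))\sqrt{\alpha_n}\,(n\log n)^{1/4}.
\]
Lemma~\ref{lem:perturb} with $a=0$ makes the matrix positive at a cost $O(\sqrt{\log n}/n)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We begin with the error bound. If $H_n=\sqrt{n\log n}$, it follows from Theorem~\ref{thm:main}\ref{main:upper}. Otherwise $a_n>0$, and Lemmas~\ref{lem:variation} and~\ref{lem:stolz}\ref{st:lazy}, applied to each coordinate, show that $(\chi(k))_{k\ge0}$ has length at most
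\begin{equation}\label{eq:lazylength}
60n^4/a_n.
\end{equation}
Lemma~\ref{lem:net} then gives $\Err(P)\le C\sqrt{\alpha(P)\log(n/a_n)}$. If $P$ is reversible, the eigenvalues of $P^2$ lie in $[0,1]\subseteq\Omega_1$. The sequences $\chi(2k)$ and $\chi(2k+1)$ then have length at most $60n^3$, and so $\Err(P)\le C\sqrt{\alpha(P)\log n}$. By Lemma~\ref{lem:mean}, statement~\ref{thr:a} implies statement~\ref{thr:b}.

Conversely, suppose that $\alpha_nH_n\ge c>0$ along a subsequence, and put $\alpha=c/H_n$. It suffices to find admissible matrices, along a further subsequence, whose worst-time errors are bounded away from zero. In the other dimensions we may use $\frac12(I+\one u)$, which has peak influence $1/n$ and belongs to all the classes considered.

In the reversible case, or if $a_n\ge1/n$ along a further subsequence, we have $\log n\le H_n\le2\log n$. Example~\ref{ex:ladder} then provides the matrices.

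It remains to treat $a_n<1/n$. Let $y=H_n/8$, and let $\mathcal P$ be the set of primes in $(y/2,y]$. Then $y\to\infty$ and $m\sim y/(2\log y)$. Since $y\le\sqrt{n\log n}/8$, the sum of these primes is at most $my\le n/2$ for large $n$. Moreover, $m\alpha\asymp1/\log y\to0$ and $mp_*\alpha\asymp y/\log y\to\infty$. So~\eqref{eq:ringcond} holds, and the lower bound in~\eqref{eq:ringbound} is at least $\sqrt c/4-o(1)$.

We add self-weights by Lemma~\ref{lem:perturb} with $a=a_n$. The product of the primes up to $y$ is at most $4^y$. If $a_n>0$, then
\[
q\le4^y\le\mathrm e^{H_n/4}\le(n/a_n)^{1/4}\le a_n^{-1/2}.
\]
Hence $a_nq\le n^{-1/2}$, which is also true if $a_n=0$. The perturbed matrix is positive, belongs to $\mathcal C_n$, has peak influence at most $\alpha_n$, and has worst-time error at least $\sqrt c/4-o(1)$.
\end{proof}

\section{Computable necessary and sufficient conditions for uniform wisdom}
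\label{sec:index}

A sequence of primitive matrices is one-time wise exactly when $\|u\Pn\|_\infty\to0$, and wise exactly when its largest eigenvector centrality tends to zero~\cite{BFF,GJ}. Both quantities can be computed in polynomial time. We now ask for a criterion of the same kind for uniform wisdom.

\begin{definition}[Uniform wisdom index]
Let $\mathcal C$ be a class of primitive stochastic matrices with rational entries. A \emph{uniform wisdom index} for $\mathcal C$ is a map $\Psi:\mathcal C\to\mathbb Q_{\ge0}$, computable in deterministic time polynomial in the binary length of the matrix, such that a sequence $\{\Pn\}$ in $\mathcal C$ is uniformly wise if and only if $\Psi(\Pn)\to0$.
\end{definition}

\begin{theorem}[Existence and nonexistence of an index]\label{thm:index}
Consider primitive stochastic matrices with rational entries.
\begin{enumerate}
\item\label{ind:yes} For each fixed integer $c\ge1$, the class of those whose self-weights are all at least $n^{-c}$ has a uniform wisdom index.
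\item\label{ind:hard} For each fixed $\varepsilon\in(0,1)$, it is $\mathsf{NP}$-hard to distinguish $\Err(P)\ge1$ from $\Err(P)\le\varepsilon$, even when $P$ has positive entries and $\alpha(P)\le n^{-1/12}$.
\item\label{ind:no} Unless $\mathsf P=\mathsf{NP}$, the class of all such matrices has no uniform wisdom index.
\end{enumerate}
\end{theorem}

\begin{proof}
For statement~\ref{ind:yes}, we construct an explicit net. Let $B$ be the binary length of $P$ and let $V=60n^{4+c}$. The numbers $\|\chi(k+1)-\chi(k)\|_1$ are nonincreasing and, by~\eqref{eq:lazylength}, have sum at most $V$. The one with index $k$ is thus at most $V/(k+1)$. Define
\[
k_0=0,\qquad k_{j+1}=k_j+1+\lfloor k_j/(nV)\rfloor.
\]
Then $\|\chi(k)-\chi(k_j)\|_1\le1/n$ for $k_j\le k<k_{j+1}$. Stop at the first $J$ with $k_J\ge n^22^{nB}$, so that $J=O(n^2VB)$. Since $P$ is irreducible with positive diagonal, all entries of $P^n$ are at least $2^{-nB}$. By Doeblin's bound, every $\chi(k)$ with $k\ge k_J$ is within distance $2(1-2^{-nB})^{\lfloor k/n\rfloor}\le2\mathrm e^{-n}$ of the stationary distribution. Hence $\chi(k_0),\dots,\chi(k_J)$ form a $(1/n)$-net.

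These vectors can be computed to accuracy $1/n$ by repeated squaring with rounding. There are $O(nB)$ squarings, each of which at most doubles the accumulated error before rounding, so $O(nB)$ binary digits suffice. Meka~\cite[Theorem 1.2]{Meka} gives a deterministic polynomial-time algorithm that approximates $\EE\max_j|y_j\xi|$ within a factor $2$, for any given vectors $y_j$. Let $\Psi(P)$ be its output on the computed vectors. Then $\Psi(P)$ is within a factor $2$ of a number that differs from $\Err(P)$ by $O(\sqrt{\log n}/n)$. By Lemma~\ref{lem:mean}, $\Psi$ is an index.

For statement~\ref{ind:hard}, we use the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS,Raz}. For every $\delta>0$ there is an integer $A$ such that, given $m$ constraints, each on two distinct variables with values in $\{0,\dots,A-1\}$, it is $\mathsf{NP}$-hard to distinguish the case in which all constraints can be satisfied from the case in which at most $\delta m$ can. Take $\delta=\varepsilon/4$. We may assume that there are at most $2m$ variables and, by repeating all constraints equally often, that $m$ exceeds any prescribed constant.

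Assign distinct primes in $[m,m^2]$ to all variables and all constraints. For a constraint $f$ on variables $v$ and $w$, create a ring of groups of individuals, indexed by $z\in\Z_{p_vp_wp_f}$. Call the group $(f,z)$ \emph{good} if $(z\bmod p_v,\ z\bmod p_w)$ belongs to $\{0,\dots,A-1\}^2$ and satisfies $f$. Good groups have $s=\lceil\log m\rceil$ members and the other groups have $ms$ members. Each member of $(f,z)$ spreads its weight evenly over $(f,z+1)$. Each ring also has $m^{10}$ followers, who spread their weight evenly over $(f,0)$. Let $Q$ be the resulting matrix, and let $q$ be the product of all the assigned primes.

There are at most $m^7$ groups, with at most $m^9$ members in total, and there are $m^{11}$ followers. For $k\ge1$, the vector $uQ^k$ is therefore within distance $2m^{-2}$ of the average over $f$ of the uniform distributions on the groups $(f,k-1)$. In particular, $\alpha(Q)\le2/m\le n^{-1/12}$ for large $m$. If $Z_{f,z}$ is the mean of $\xi$ over the group $(f,z)$, then
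\[
\EE\sup_{k\ge1}\Big|uQ^k\xi-\frac1m\sum_fZ_{f,k-1}\Big|=o(1)\qquad\text{as }m\to\infty.
\]

Suppose that all constraints can be satisfied. Fix the residues of $k-1$ modulo the primes of the variables according to a satisfying assignment. Its residue modulo $p_f$ then selects one of $p_f\ge m$ good groups in ring $f$. By the Chinese remainder theorem, the best choices in all rings occur together at some time $k\le q$. By~\eqref{eq:G2},
\[
\EE\max_{k\le q}|uQ^k\xi|\ge(1-o(1))\sqrt{2(\log m)/s}-o(1)=\sqrt2-o(1).
\]
Suppose instead that at most $\delta m$ constraints can be satisfied. Then, for each $k$, at most $\delta m$ of the groups $(f,k-1)$ are good. Applying~\eqref{eq:G1} to the standardized group means gives
\[
\Err(Q)\le\Big(\frac\delta{\sqrt s}+\frac1{\sqrt{ms}}\Big)\sqrt{2\log(2m^7)}+o(1)=\sqrt{14}\,\delta+o(1).
\]
Let $P$ be the matrix of Lemma~\ref{lem:perturb} with $a=0$. It can be constructed in polynomial time, since $\log q=O(m\log m)$. For large $m$ it has $\Err(P)\ge1$ in the first case and $\Err(P)\le\varepsilon$ in the second.

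For statement~\ref{ind:no}, suppose that $\Psi$ is an index for all primitive rational matrices. The matrices $\one u$ form a uniformly wise sequence, so $\Psi$ tends to zero along it. We use them to complete any sequence of strictly increasing dimensions to one defined for every $n$.

There is a rational $t>0$ such that, in all large dimensions, $\Err(P)\ge1$ implies $\Psi(P)\ge t$. Otherwise we would obtain a sequence with $\Psi\to0$ that, by Lemma~\ref{lem:mean}, is not uniformly wise. Similarly, there is $\varepsilon\in(0,1)$ such that, in all large dimensions, $\Err(P)\le\varepsilon$ implies $\Psi(P)<t$. Otherwise we would obtain a uniformly wise sequence along which $\Psi$ does not vanish. Comparing $\Psi(P)$ with $t$ thus solves, in polynomial time, the hard instances constructed for~\ref{ind:hard}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For time-invariant averaging of independent Gaussian estimates, small individual influence is enough to guarantee uniform wisdom, whatever the mixing time. On arbitrary networks the required cap is $o(1/\sqrt{n\log n})$. The extremal obstruction is periodicity, which a very small self-weight removes: with inverse polynomial self-weights, the required cap is $o(1/\log n)$ and uniform wisdom has a polynomial-time characterization. Questions left open here include the best power of $n$ in Theorem~\ref{thm:period}, the leading constant in the presence of self-weights, and the thresholds for heavy-tailed errors on general networks.

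\end{document}
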